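# Support Vector Machines Attain the Coding Bound for Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often can a standard learning method obtain an excellent cross-validation result on labels that are pure noise? For leave-pair-out cross-validation (LPOCV), Pahikkala et al. identified the worst case over all learning algorithms with light constant weight codes, and proposed analyzing the capacity of specific algorithms. We show that for support vector machines and regularized logistic regression, the worst case is asymptotically the same as for arbitrary algorithms. On suitable inputs, each of these methods attains every limiting null distribution that any learning algorithm can have. These are exactly the distributions dominated by the uniform one in the convex order. A critical value for the AUC at level 0.05 that is valid for all inputs is therefore at least $0.975-o(1)$ as the sample size $n$ grows. The proof makes the maximum margin classifier evaluate threshold circuits on its own training labels, using $n^{o(1)}$ randomly labeled points per gate. Linear smoothers, which include ridge regression and nearest neighbors, behave differently. We determine the capacity of this class up to constant factors for every number of errors. The worst-case probability of a perfect result has order $n^{-3/2}$, and the critical AUC exceeds $1/2$ by order $n^{-1/3}$.

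## 1 Introduction

With small samples, the area under the ROC curve (AUC) of a learned model is often estimated by **leave-pair-out cross-validation** (Airola et al., 2011). To decide whether the estimate is significant, one needs its distribution under random labels. For a prediction function fixed in advance this is the Wilcoxon distribution, and one table of critical values serves all data sets. For a learning algorithm, the distribution depends on both the method and the inputs.

Pahikkala et al. (2021) showed that the LPOCV behaviors of learning algorithms correspond to the orientations of a Johnson graph. The labelings on which an algorithm makes at most $W$ errors form a **$W$-light constant weight code**, and the largest such code gives the worst-case p-value. The algorithms behind large codes look nothing like practical ones.

**Example 1.** Assume that a learner fills in a single hidden label so that the number of positive labels becomes even. For half of all labelings its leave-one-out error is zero (see e.g. Shalev-Shwartz and Ben-David, 2014, Chapter 11). When the number of positive labels is fixed, the role of parity is taken by a checksum, namely the sum of the positions of the positive labels modulo an integer. This gives the codes of Graham and Sloane (1980).

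Pahikkala et al. accordingly expected practical algorithms to stay far from the coding bound. They built an empirical table of critical values from ridge regression and nearest neighbors. They also proposed to determine the **LPOCV capacity** of specific algorithm classes, in the hope of obtaining more powerful tests. We carry this out for two of the most widely used classes, and the answers are opposite.

For the support vector machine (SVM) and for regularized logistic regression, knowing the method gives asymptotically no information about the null distribution. Each method attains all the limiting null distributions that arbitrary algorithms do (Theorem 1). For example, there are inputs, chosen before the labels are drawn, on which logistic regression reports an AUC near $0.9$ for about one fifth of all labelings. On other inputs, its AUC is asymptotically uniform on $[0,1]$.

The reason is that the maximum margin classifier can be made to compute a checksum. More generally, it can evaluate threshold circuits on its training labels (Theorem 2). The difficulty is that the points used to build the circuit also receive random labels, so each of them is about as likely to push the solution in the wrong direction as in the right one. We build reliable gates from these points. The idea of doing so through series and parallel combinations of unreliable parts goes back to von Neumann (1956) and Moore and Shannon (1956).

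For **linear smoothers**, which include both methods used for the empirical table, nothing of this kind is possible. We find the order of the capacity of this class for every $W$ and show that ridge regression attains it (Theorem 3). A table that is valid for all inputs and has critical AUC values tending to $1/2$ thus exists for these methods. Its scale is $n^{-1/3}$, compared with $n^{-1/2}$ for the Wilcoxon distribution.

Earlier worst-case results on cross-validation mostly concern mean squared error, and their extremal examples are usually rules designed for the purpose (Kearns and Ron, 1999; Nachum et al., 2025). Du et al. (2026) and Pintelas (2026) recently found the sharp constants for $K$-fold cross-validation, attained by parity rules. They also showed that the worst order in $K$ occurs for selection among many options and for least squares, respectively. Klement et al. (2008) describe biases of cross-validation for SVMs in high dimension. Under stability or related conditions, cross-validation is concentrated or asymptotically normal (Bousquet and Elisseeff, 2002; Bayle et al., 2020; O'Connell and Speiser, 2026). We know of no earlier result that determines the attainable null distributions of LPOCV for a standard method over all inputs.

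Section 2 fixes the setting. Section 3 treats the SVM and logistic regression, Section 4 treats linear smoothers, and Section 5 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Notation and Basic Definitions

We write the labels as $\pm1$. Let $S(n,w)$ be the set of $s\in\{\pm1\}^n$ with $w$ positive entries, and let $D=w(n-w)$. We fix $\rho\in(0,1/2)$ and assume $\rho n\le w\le(1-\rho)n$. The sample size $n$ is taken to be sufficiently large, and implied constants may depend on $\rho$. We use $\operatorname{sign}0=0$ and $u_+=\max\{u,0\}$.

As in Pahikkala et al. (2021), a **learning algorithm** means a deterministic method together with fixed inputs $x_1,\dots,x_n$.

**Definition 1 (LPOCV).** For $s\in S(n,w)$ and a pair with $s_i=1$ and $s_j=-1$, let $f(i)$ and $f(j)$ be the predictions learned from the other $n-2$ labels. The error on the pair is $0$, $1/2$ or $1$ according to whether $f(i)$ is larger than, equal to or smaller than $f(j)$. The sum of the errors over the $D$ pairs is $U(s)$. The cross-validated AUC is $1-U/D$.

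**Definition 2 (large margin methods).** The **hard margin SVM** predicts $f(i)=\langle\beta,x_i\rangle$, where $\beta$ minimizes $\|\beta\|^2$ subject to $s_l\langle\beta,x_l\rangle\ge1$ for all training points $l$. A **large margin method** is either this method or one in which $\beta$ minimizes
$$\sum_{l}\phi(s_l\langle\beta,x_l\rangle)+\lambda\|\beta\|^2 .$$
Here $\phi$ is the hinge, squared hinge, logistic or exponential loss, and $\lambda>0$ is prescribed and may depend on $n$.

**Fact 1** (Rosset et al., 2003). For these losses and a separable training set, $\beta/\|\beta\|$ converges to the direction of the hard margin SVM as $\lambda\to0$.

Multiplying the inputs by $R$ has the same effect as dividing $\lambda$ by $R^2$. Linearly independent inputs are separable under every labeling, and they give only finitely many labeled training sets. For large $R$, every large margin method therefore reproduces all strict comparisons between hard margin predictions, as well as their nonzero signs. It suffices to give our constructions for the hard margin SVM on linearly independent inputs.

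**Definition 3 (linear smoothers).** A learning algorithm is a **linear smoother** if, for each held-out pair, its predictions are affine functions of the revealed labels.

Examples are ridge regression, kernel ridge regression, the Nadaraya–Watson rule and the vote share among the nearest neighbors, all with hyperparameters that do not depend on the labels.

### 2.2 Null Hypothesis and Capacity

Under the **null hypothesis**, $s$ is uniform on $S(n,w)$.

**Definition 4 (capacity).** For a class $\mathcal F$ of learning algorithms, let
$$p_{\mathcal F}(W)=\sup_{\mathcal F}\,\mathrm P(U\le W).$$
For a single method, the supremum is taken over its inputs.

This is the p-value given by the supremum approach for the class $\mathcal F$. For all algorithms and integer $W$, Pahikkala et al. (2021) showed that $p_{\rm all}(W)=L(W,n,w)/\binom nw$, where $L(W,n,w)$ is the maximal size of a $W$-light code.

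## 3 Null Distributions of Large Margin Methods

In Section 3.1 we state the main result and prove the restriction that holds for all algorithms. Sections 3.2 and 3.3 turn the SVM into a circuit, and Section 3.4 applies this to a checksum.

### 3.1 The Johnson Graph and the Possible Limits

**Theorem 1.** *Fix a large margin method $\mathcal M$ and a sequence $w=w_n$. For a probability distribution $\mu$ on $[0,1]$ with quantile function $Q_\mu$, the following are equivalent.*

*(a) There is a sequence of learning algorithms for which $U/D$ converges in distribution to $\mu$ under the null hypothesis.*

*(b) There is a sequence of inputs $x_1,\dots,x_n\in\mathbb R^n$ for which this holds with the method $\mathcal M$.*

*(c) $\int_0^pQ_\mu(t)\,dt\ge p^2/2$ for all $p\in[0,1]$, with equality at $p=1$.*

Condition (c) says that the uniform distribution dominates $\mu$ in the convex order. The implication from (b) to (a) is trivial.

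The Johnson graph $J(n,w)$ joins two labelings in $S(n,w)$ if they differ by one transposition. The next lemma is the usual Delsarte–Hoffman argument for this graph.

**Lemma 1.** *Let $A$ be the adjacency matrix of $J(n,w)$ and let $B=A+wI$. Then $B$ is positive semidefinite with largest eigenvalue $D+w$. For every learning algorithm and every $\mathcal C\subset S(n,w)$ of probability $p$,*
$$(D+w)\,p\,|\mathcal C|\ \le\ 1_{\mathcal C}^{\top}B\,1_{\mathcal C}\ \le\ w|\mathcal C|+2\sum_{s\in\mathcal C}U(s).\tag{1}$$

*Proof.* We have $B=M^\top M$, where $M$ is the inclusion matrix of $(w-1)$-sets in $w$-sets. The graph is $D$-regular, so the largest eigenvalue is $D+w$ and belongs to the constant vector. Projecting on this vector gives the first inequality. The two ends of an edge have the same training set when the transposed pair is held out, so their errors on that pair add up to one. This gives the second inequality. ∎

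*Proof that (a) implies (c).* By (1), $\mathrm E[1_{\mathcal C}U/D]\ge p^2/2-w/(2D)$. Take for $\mathcal C$ a given fraction of the labelings with the smallest values of $U$, and let $n\to\infty$. Equality at $p=1$ follows from $\mathrm EU=D/2$. ∎

Before proving that (c) implies (b), we record the consequence for testing.

**Corollary 1.** *For every large margin method $\mathcal M$, uniformly in $W\ge0$,*
$$p_{\mathcal M}(W)=p_{\rm all}(W)+o(1)=\min\{1,2W/D\}+o(1).$$
*In particular, at level $\alpha$ the smallest critical AUC that is valid for $\mathcal M$ on all inputs tends to $1-\alpha/2$.*

*Proof.* Applying (1) to $\{U\le W\}$ gives $p_{\rm all}(W)\le(2W+w)/(D+w)$. For $\delta\le1/2$, the distribution with mass $2\delta$ at $\delta$ and the remaining mass at $\delta+1/2$ satisfies (c). Hence $\liminf p_{\mathcal M}(\delta'D)\ge2\delta$ whenever $\delta'>\delta$. This proves convergence for fixed $W/D$. It is uniform because the functions are monotone and the limit is continuous. ∎

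The factor two comes from regular tournaments, as it does for the jackknife+ (Barber et al., 2021).

### 3.2 Reliable Gates from Randomly Labeled Points

We first replace the choice of inputs by the choice of a quadratic polynomial.

**Lemma 2.** *Let $Q$ be a strictly convex quadratic polynomial on $\mathbb R^d$. There are linearly independent $x_0,\dots,x_d\in\mathbb R^{d+1}$ with the following property. If the training set contains $x_0$ with label $+1$, then the hard margin predictions at $x_1,\dots,x_d$ minimize $Q(f)$ subject to $s_lf_l\ge1$ for the other training points $l$.*

*Proof.* For a basis with Gram matrix $K$, the vector $\tilde f$ of all predictions ranges over $\mathbb R^{d+1}$, and $\|\beta\|^2=\tilde f^\top K^{-1}\tilde f$. Every positive definite quadratic form arises in this way.

Up to a constant, $Q(f)=\frac12f^\top Pf+b^\top f$. Use the form $\frac12f^\top Pf+f_0b^\top f+\frac\Lambda2f_0^2$, which is positive definite for large $\Lambda$. Let $f^*$ be any of the finitely many constrained minimizers of $Q$. At $f=f^*$ and $f_0=1$, the derivative in $f_0$ is $b^\top f^*+\Lambda$, which is positive for large $\Lambda$. The optimality conditions then hold at this point. ∎

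We call $x_0$ the **anchor**. Some further points, the **helpers**, will be used only to shape the objective for the remaining ones.

**Definition 5 (realizable functions).** Let $H$ be a set of helpers and let $\mathcal G\subset\{\pm1\}^H$. A function $V:\mathbb R^d\to\mathbb R$, which may also depend on $s\in\mathcal G$, is **realizable** on $\mathcal G$ if
$$V(u)=\lim_{\nu\to\infty}\Big(\min\{Q_\nu(u,f):\ s_hf_h\ge1\text{ for all }h\in H\}-c_\nu(s)\Big)$$
for all $u$ and all $s\in\mathcal G$. Here the $c_\nu(s)$ are numbers, and the $Q_\nu$ are strictly convex quadratic polynomials that do not depend on $s$.

Realizable functions are convex. We need the following standard property of convex functions.

**Fact 2.** Finite convex functions on $\mathbb R^d$ with a finite pointwise limit converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Consequently, if the limit is coercive, their minima over a fixed nonempty closed convex set converge to that of the limit. Their minimizers also converge if the limit has a unique minimizer.

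**Lemma 3.** *Realizability is preserved by the following operations, whose coefficients must not depend on the labels:*

1. *multiplying by a positive number, adding a convex polynomial of degree at most two, and substituting an affine map;*
2. *adding functions with disjoint helper sets, where $\mathcal G$ becomes the product set;*
3. *taking finite pointwise limits, after subtracting constants that may depend on $s$;*
4. *passing from $V(u,g)$ to $\min_gV(u,g)$, if $V$ is coercive in $g$.*

*Proof.* For 1 and 2, apply the operation to $Q_\nu$ and add $\|u\|^2/\nu$ to retain strict convexity. For 3, use Fact 2 and a diagonal sequence, noting that $\mathcal G$ is finite. For 4, minimizing a strictly convex quadratic polynomial over unconstrained variables gives another such polynomial, and the minima converge by Fact 2. ∎

In this subsection and the next, the helper labels are independent and identically distributed. Neither the constructions nor the estimates depend on the probability of a positive label. Put
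$$m=2\lceil(\log n)^{3/2}\rceil,\qquad k=m^7,\qquad\theta=m^{-2}.$$
Our first gate has random slopes, but its corners lie exactly at $\pm1$.

**Lemma 4.** *With $2km$ helpers one can realize, on a set of probability $1-e^{-\Omega(m)}$, a function*
$$\Gamma(g)=\xi g+z\,(g-1)_++z'(-g-1)_+,\qquad|\xi|\le\theta,\quad z,z'\ge1.$$
*The variable $\xi$ is defined for all labelings of the helpers and has a symmetric distribution. It satisfies $\mathrm P(\xi=0)\ge\pi$ for a number $\pi=n^{-o(1)}$ depending only on $n$.*

*Proof.* Take a group of $m$ helpers. Let $\chi_h=1$ for half of them and $\chi_h=-1$ for the others, and call $\omega=\sum_h\chi_hs_h$ the **offset** of the group. It is twice the difference of two independent copies of a binomial variable with $m/2$ trials. Hence it is symmetric and $\mathrm P(\omega=0)\ge1/m$. Hoeffding's inequality gives $\mathrm P(|\omega|>t)\le2e^{-t^2/(2m)}$.

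When $|\omega|\le m/2$, let
$$\Phi(u)=\min\Big\{\tfrac12\sum_hf_h^2:\ \sum_h\chi_hf_h=u,\ s_hf_h\ge1\Big\}.\tag{2}$$
This function is realized by $Q_\nu=\frac12\sum f_h^2+\nu(\sum\chi_hf_h-u)^2$. At $u=\omega$ the minimizer is $f=s$. For $u>\omega$, the $(m+\omega)/2$ helpers with $\chi_hs_h=1$ move outward by equal amounts and the others stay fixed. The case $u<\omega$ is symmetric. Thus
$$\Phi(u)=\frac m2+|u-\omega|+\frac{(u-\omega)^2}{m+\omega\operatorname{sign}(u-\omega)}.$$
By Lemma 3, the function
$$a(u)=\lim_{\varepsilon\downarrow0}\frac{\Phi(\varepsilon u)-\Phi(0)}{\varepsilon}=\zeta(\omega)\,u+2\cdot1_{\{\omega=0\}}\,u_+$$
is realizable. Here $\zeta(0)=-1$, and
$$\zeta(\omega)=-\operatorname{sign}(\omega)\,\frac{m+|\omega|}{m-|\omega|}\qquad\text{for }0<|\omega|\le m/2 .$$
Set $\zeta(\omega)=0$ for $|\omega|>m/2$, so that always $|\zeta|\le3$.

Now take $2k$ groups, with offsets $\omega_l,\omega_l'$ and functions $a_l,a_l'$ for $l\le k$. Up to a constant, let
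$$\Gamma(g)=\frac mk\sum_{l=1}^k\big(a_l(g-1)+a_l'(-g-1)\big).$$
This has the stated form, with the symmetric variable $\xi=\frac mk\sum_l(\zeta(\omega_l)-\zeta(\omega'_l))$ and with $z=\frac{2m}k|\{l:\omega_l=0\}|$. The same holds for $z'$. By Hoeffding's inequality,
$$\mathrm P(|\xi|>\theta)\le2e^{-m/72},\qquad\mathrm P(z<1)\le e^{-k/(2m^2)}.$$
Some offset exceeds $m/2$ in absolute value with probability at most $4ke^{-m/8}$. We exclude all these events.

Finally, $\xi=0$ whenever the multisets $\{\omega_l\}$ and $\{\omega_l'\}$ coincide. Let $\Delta=\lceil\sqrt{2m\log(4k)}\rceil$. Each multiset lies in $[-\Delta,\Delta]$ with probability at least $1/2$, and there are at most $(k+1)^{2\Delta+1}$ such multisets. By the Cauchy–Schwarz inequality, they coincide with probability at least $\pi=\frac14(k+1)^{-2\Delta-1}$. Since $\log(1/\pi)=O(\sqrt m\,(\log m)^{3/2})=o(\log n)$, the lemma follows. ∎

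The second gate has the opposite virtue. Its corner is at a random place, but its slopes are exact.

**Lemma 5.** *With $n^{o(1)}$ helpers one can realize, on a set of probability $1-e^{-\Omega(m)}$, a function $F$ with $F'(u)=\operatorname{sign}u$ for $\theta<|u|<1$.*

*Proof.* Take $2N$ independent gates $\Gamma_l$ from Lemma 4, where $N=\lceil16m/(\pi\theta)^2\rceil=n^{o(1)}$. All of them have the stated form with probability $1-e^{-\Omega(m)}$. Choose $\gamma\in(0,\theta)$ such that $2\gamma$ is smaller than every possible nonzero value of $|\xi|$. Put $\gamma_l=\gamma$ for $l\le N$ and $\gamma_l=-\gamma$ for $l>N$. The function
$$F_0(u)=\min\Big\{\sum_l\big(\Gamma_l(g_l)+\gamma_lg_l\big):\ \sum_lg_l=u\Big\}$$
is realizable by Lemma 3, because every summand is coercive.

The $l$th summand has slope $\xi_l+\gamma_l\in[-2\theta,2\theta]$ on $[-1,1]$. Outside this interval it grows at rate at least $1-2\theta$. As $u$ increases from $-2N$ to $2N$, it is therefore optimal to move the variables from $-1$ to $1$ one at a time, in increasing order of slope. So on $[-2N,2N]$ the function $F_0$ consists of $2N$ linear pieces of length two, whose slopes are the sorted numbers $\xi_l+\gamma_l$.

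The slope changes sign at $u_0=-\sum_l\operatorname{sign}(\xi_l+\gamma_l)$. This sum has mean zero by symmetry, so $|u_0|\le\sqrt{Nm}$ except with probability $2e^{-m/4}$. Except with probability $2e^{-\pi^2N/2}$, at least $\pi N/2$ slopes equal $\gamma$ and at least $\pi N/2$ equal $-\gamma$. No slope lies strictly between these values. Hence $F_0'=-\gamma$ on $(u_0-\pi N,u_0)$ and $F_0'=\gamma$ on $(u_0,u_0+\pi N)$.

With $R=\pi N/4$ we have $|u_0|\le\theta R$, and we can take $F(u)=F_0(Ru)/(\gamma R)$. ∎

### 3.3 Evaluating Threshold Circuits

Call $\Psi$ **semirealizable** if $\Psi+\Lambda\|\cdot\|^2$ is realizable for some $\Lambda$ that does not depend on the labels. Every quadratic polynomial is semirealizable without helpers.

In the next lemma, $\Gamma$ computes a sign, and $F$ exactly cancels the effect of this computation on its input.

**Lemma 6.** *Let $\Psi(u,g)$ be semirealizable, where $g\in\mathbb R$. Let $\ell$ be affine, and let $X$ be a finite set on which $4\theta\le|\ell|\le1/2$. With one new copy each of $\Gamma$ and $F$, one obtains a semirealizable function $\tilde\Psi(u)$ such that*
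$$\tilde\Psi(u)-\Psi(u,\operatorname{sign}\ell(u))$$
*is constant in a neighborhood of each point of $X$.*

*Proof.* For small $\eta>0$, put
$$E(u,g)=\Gamma(g)+\tfrac\theta2g^2-g\,\ell(u)+\eta\Psi(u,g),\qquad\tilde\Psi(u)=\frac1\eta\Big(F(\ell(u))+\min_gE(u,g)\Big).$$
Let $\Lambda$ be the constant for $\Psi$. We have the identity
$$E+\frac{\ell^2}\theta+\eta\Lambda\|u\|^2=\Gamma(g)+\frac1\theta\Big(\ell-\frac{\theta g}2\Big)^2+\Big(\frac\theta4-\eta\Lambda\Big)g^2+\eta\big(\Psi+\Lambda\|(u,g)\|^2\big).$$
If $\eta\Lambda<\theta/4$, the right side is realizable and strongly convex in $g$. By Lemma 3, $\tilde\Psi$ differs from a realizable function by a fixed quadratic polynomial, so it is semirealizable.

Consider a bounded neighborhood of $X$ on which $3\theta<|\ell|<2/3$. The one-sided derivatives of $\Psi$ in $g$ at $g=\pm1$ are bounded there, uniformly over the finitely many labelings. If $\ell(u)>0$, then at $g=1$
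$$\partial_g^-E\le2\theta-\ell(u)+O(\eta)<0,\qquad\partial_g^+E\ge1-\ell(u)-O(\eta)>0$$
for small $\eta$. So the minimizer is $g=1$. Likewise, it is $g=-1$ if $\ell(u)<0$. Locally, and up to constants, we thus have $\min_gE=-|\ell|+\eta\Psi(u,\operatorname{sign}\ell)$ and $F(\ell)=|\ell|$. ∎

**Definition 6 (threshold circuit).** A circuit with $r$ gates on an index set $I$ consists of affine functions $\ell_j(u,g_1,\dots,g_{j-1})$ for $j\le r$, where $u\in\mathbb R^I$, and affine functions $\mathrm{out}_i(g_1,\dots,g_r)$ for $i\in I$. Its input is a vector $\sigma\in\{-1,0,1\}^I$, in which zero marks a hidden label. It successively computes $g_j=\operatorname{sign}\ell_j(\sigma,g_1,\dots,g_{j-1})$ and then the outputs. The input is **regular** if $(\log n)^{-2}\le|\ell_j|\le1/2$ at every gate.

**Theorem 2.** *There is a sequence $\kappa_n=n^{o(1)}$ with the following property. For every circuit on $I$ with $r\le n$ gates, there are a set $H$ of $r\kappa_n$ helpers, a set $\mathcal G\subset\{\pm1\}^H$, and linearly independent inputs indexed by $I\cup H\cup\{0\}$, such that:*

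*(i) Independent and identically distributed helper labels lie in $\mathcal G$ with probability $1-o(1)$, uniformly in their distribution.*

*(ii) Train the hard margin SVM on the anchor with label $+1$, the helpers with labels in $\mathcal G$, and the revealed labels of a regular $\sigma$. Then, for hidden $i$ and $j$, $\mathrm{out}_i>\mathrm{out}_j$ implies $f(i)>f(j)$. Also, $f(i)$ has the sign of $\mathrm{out}_i$ whenever $\mathrm{out}_i\ne0$.*

*Proof.* Start from the quadratic polynomial $\Psi_r(u,g)=-\sum_{i\in I}u_i\,\mathrm{out}_i(g)$. Eliminate $g_r,\dots,g_1$ in this order by Lemma 6. When eliminating $g_j$, let $X$ consist of the points $(\sigma,g_1(\sigma),\dots,g_{j-1}(\sigma))$ with $\sigma$ regular. This is allowed since $4\theta\le(\log n)^{-2}$.

Each step uses the same number $\kappa_n=n^{o(1)}$ of new helpers. Let $\mathcal G$ be the set on which all copies of $\Gamma$ and $F$ are as stated. Its complement has probability at most $ne^{-\Omega(m)}=o(1)$, which proves (i).

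The result is a semirealizable function $\Psi_0(u)$. Near each regular $\sigma$ it equals $-\sum_iu_i\,\mathrm{out}_i(g(\sigma))$ plus a constant. For small $\eta>0$, the function
$$V(u)=\tfrac12\|u\|^2+\eta\Psi_0(u)$$
is realizable and strongly convex. Define $u^*$ by $u_i^*=\sigma_i$ for revealed $i$ and $u_i^*=\eta\,\mathrm{out}_i$ for hidden $i$. For small $\eta$, this point lies in the neighborhood of $\sigma$ just described, so
$$\partial_iV(u^*)=u_i^*-\eta\,\mathrm{out}_i .$$
This derivative vanishes for hidden $i$ and has the sign of $\sigma_i$ for revealed $i$. Hence $u^*$ is the unique minimizer of $V$ subject to $\sigma_iu_i\ge1$ for the revealed $i$. One value of $\eta$ works for all of the finitely many cases.

Let $Q_\nu$ realize $V$. By Fact 2, the $u$-part of the constrained minimizer of $Q_\nu$ tends to $u^*$. Choose $\nu$ so large that the strict inequalities in (ii) hold in all cases, and apply Lemma 2 to $Q_\nu$. ∎

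### 3.4 Checksum Construction

We combine the checksum of Graham and Sloane (1980) with a tournament on its values.

**Proposition 1.** *Let $q\ge2$ be a power of two, and fix a tournament on $\mathbb Z_q$ with outdegrees $d^+$. For every large margin method, there are inputs in $\mathbb R^n$ such that, under the null hypothesis,*
$$\Big|\frac UD-\frac{d^+(h)}q\Big|\le\frac1q+o_{\mathrm P}(1),$$
*where $h=h(s)$ is asymptotically uniform on $\mathbb Z_q$.*

*Proof.* Let $j_0=\lceil\log_2(2n)\rceil$. The circuit will have $r=q(j_0+1)+(2q)^q$ gates. Reserve $r\kappa_n=n^{o(1)}$ helpers and the anchor. Divide the set $I$ of remaining points into classes $I_c$, $c\in\mathbb Z_q$, whose sizes differ by at most one.

Reversing all labels reverses all predictions and leaves $U$ unchanged. We therefore replace $s$ by $s_0s$, so that the anchor is positive. Given the original label of the anchor, the other labels are uniform with a fixed weight. The helper labels are within total variation distance $O(|H|^2/n)=o(1)$ of independent ones, as one sees by comparing sampling with and without replacement. So they will lie in $\mathcal G$ with probability $1-o(1)$. Define
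$$h=\sum_{c\in\mathbb Z_q}c\,|\{i\in I_c:s_i=1\}|\in\mathbb Z_q .$$
Match points of $I_0$ with points of $I_1$, and condition on everything except the orientations of the differently labeled matched pairs. Then $h$ is a constant plus a fair binomial variable whose number of trials tends to infinity in probability. Hence $h$ is asymptotically uniform.

*The circuit.* Let $t_c=\sum_{i\in I_c}(1+\sigma_i)$, and fix a shift $b\in\{0,\dots,2^{j_0}-1\}$. For $j=j_0,\dots,0$, the $j$th binary digit of $t_c+b$ is given by the sign of
$$\ell=2^{-j-1}\Big(\big((t_c+b)\bmod2^{j+1}\big)+\tfrac12-2^j\Big).$$
This is affine in $\sigma$ and the higher digits, and $|\ell|<1/2$.

The lowest $\log_2(2q)$ digits for all classes form a sign vector $g$ of length $d=q\log_2(2q)$, which determines every $t_c$ modulo $2q$. For each $e\in\{\pm1\}^d$, add the gate $(\langle e,g\rangle-d+1)/(4d)$. It is positive exactly when $g=e$, and its absolute value lies in $[1/(4d),1/2]$. The outputs can now be arbitrary functions of the residues $t_c\bmod 2q$.

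*Regularity.* Fix $\sigma$ and let $b$ be uniformly random. The residue of $t_c+b$ modulo $2^{j+1}$ takes each value with probability at most $2^{-j}$. An interval $(-y,y)$ contains at most $4y$ elements of $\mathbb Z+\frac12$. So a digit gate has $|\ell|<(\log n)^{-2}$ with probability at most $8(\log n)^{-2}$, and $\sigma$ is regular with probability $1-O(q/\log n)$. By averaging, we can fix $b$ so that the expected fraction of held-out pairs in $I$ with an irregular input is $o(1)$.

*The outputs.* Suppose that the hidden points lie in distinct classes $c$ and $c'$. Then $t_c$ and $t_{c'}$ are the only odd values, and $h_0=\sum_aa\lfloor t_a/2\rfloor\bmod q$ is the checksum of the revealed labels. Thus the residues determine $\{c,c'\}$ and $h_0$. If the tournament has the arc $h_0+c\to h_0+c'$, output $1$ on $I_{c'}$ and $0$ elsewhere. If it has the opposite arc, exchange the roles of $c$ and $c'$. In all other cases output $0$. Take the inputs from Theorem 2, scaled as explained after Fact 1.

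If the positive hidden point lies in $I_c$ and the negative one in $I_{c'}$, then $h=h_0+c$. For a regular input, the error on this pair is therefore one if $h\to h+c'-c$ is an arc, and zero otherwise. For each value of $c'-c$, the fraction of the $D$ pairs with this value tends to $1/q$ in probability. The value zero accounts for the term $1/q$ in the statement. Only $o(D)$ pairs contain a helper or the anchor. ∎

It remains to choose the tournament. We use the following real-valued form of Landau's theorem.

**Fact 3** (Moon, 1963). Suppose that $d_1\le\dots\le d_q$ and $\sum_{i\le j}d_i\ge\binom j2$ for all $j$, with equality for $j=q$. Then the $d_i$ are the row sums of a nonnegative matrix $P$ with zero diagonal and $P_{ij}+P_{ji}=1$ for $i\ne j$.

*Proof that (c) implies (b) in Theorem 1.* By (c), the numbers
$$d_i=q^2\int_{(i-1)/q}^{i/q}Q_\mu(t)\,dt-\frac12$$
satisfy the hypothesis of Fact 3. Orient the edges independently, choosing $i\to j$ with probability $P_{ij}$. By Hoeffding's inequality, some tournament has all outdegrees within $O(\sqrt{q\log q})$ of the $d_i$. Its distribution of normalized outdegrees tends to $\mu$ as $q\to\infty$. Apply Proposition 1, and let $q$ grow sufficiently slowly with $n$. ∎

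The same circuit reproduces the parity learner of Example 1.

**Corollary 2.** *Let the labels be independent fair signs. For every large margin method, there are inputs on which the leave-one-out classification error is $o(1)$ with probability $1/2-o(1)$, and $1-o(1)$ with probability $1/2-o(1)$.*

*Proof.* Use the circuit above with a single class. Output $+1$ if the number of revealed positive labels in $I$ is odd, and $-1$ otherwise. On regular inputs, the hidden label is predicted correctly exactly when $I$ contains an even number of positive labels. ∎

**Remark 1.** For $w=n/2$, Theorem 1 also holds for the SVM with an unpenalized intercept $b_0$. Reserve $k$ more groups of $m$ points, orthogonal to each other and to the rest. Let each group contribute $\Lambda(\frac12\sum v_h^2+\nu(\sum v_h)^2)$ to the objective, where $v_h=\langle\beta,x_h\rangle$. As $\nu\to\infty$, its least feasible contribution tends to $\Lambda(\Phi(mb_0)-mb_0^2/2)$, where $\Phi$ is (2) with all $\chi_h=1$.

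The sum over the groups has one-sided derivatives $\Lambda m(Y\pm Z)$ at $b_0=0$. Here $Z$ counts the zero offsets, and $Y$ is the sum of $\zeta(\omega)$ over the nonzero ones. As in Lemma 4, $|Y|<k/(2m)\le Z$ with probability $1-o(1)$. Taking $\Lambda$ and then $\nu$ large forces $b_0$ arbitrarily close to zero, so the strict comparisons of Theorem 2 persist. After scaling the inputs, the hinge loss solution equals the hard margin one.

## 4 Bounds for the Capacity of Linear Smoothers

Let $p_{\rm lin}$ be the capacity of all linear smoothers. Let $p_{\rm ridge}$ be that of ridge regression on labels $\pm1$, without intercept and with any prescribed penalty $\lambda>0$.

**Theorem 3.** *Uniformly for $0\le W<D/2$, with $\varepsilon=1/2-W/D$,*
$$p_{\rm lin}(W)\ \asymp\ p_{\rm ridge}(W)\ \asymp\ \min\Big\{1,\ \frac{W+n}{n^{5/2}\,\varepsilon^{3/2}}\Big\}.$$

For a sufficiently small fixed level, the critical AUC is thus $1/2+\Theta(n^{-1/3})$. For comparison, the classical second moment bounds for leave-one-out estimates of kernel rules give deviations of order $n^{-1/4}$ (Devroye and Wagner, 1979).

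The case $W=0$ implies that a quadratic function has $O(n^{-3/2})\binom nw$ strict local maxima on $J(n,w)$. This is a Johnson graph counterpart of the theorem of Spink (2013) for the cube. The exponent is the one that Sárközy and Szemerédi (1965) found for equal subset sums of distinct numbers.

### 4.1 Upper Bounds

By reversing the labels, we may assume $w\le n/2$. For a pair $e=\{i<j\}$, let $\ell_e(s)=f(i)-f(j)$, which is affine in the labels outside $e$. Put
$$T=1-\frac{2U}D=\frac1D\sum_{e=\{i<j\}}\frac{s_i-s_j}2\operatorname{sign}\ell_e(s).$$

**Fact 4** (Peres, 2004). Let $\varphi$ be the sign of an affine function of a uniform vector $y\in\{\pm1\}^w$. If each coordinate is flipped independently with probability $\eta\le1/2$, then $\varphi$ changes with probability $O(\sqrt\eta)$.

The value zero causes no difficulty, since $\varphi$ is the average of two threshold functions with values $\pm1$.

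**Proposition 2.** *Every linear smoother satisfies $\mathrm P(T\ge t)=O(n^{-1/2}t^{-3/2})$ for $t>0$.*

*Proof.* We may assume $wt\ge2$. Match the positive points with distinct negative points uniformly at random, and let $M$ be the resulting set of unordered pairs. Given $M$, the signs $y_e=(s_i-s_j)/2$, $e\in M$, are independent and fair. Each $\varphi_e=\operatorname{sign}\ell_e$ is the sign of an affine function of the signs other than $y_e$. Moreover,
$$T=\mathrm E\Big[\frac1w\sum_{e\in M}y_e\varphi_e\ \Big|\ s\Big].$$

Fix $M$. Let $g_e(y)$ be the mean of $\varphi_e$ after flipping the coordinates of $y$ with probability $\eta$. Then $\mathrm E|\varphi_e-g_e|=O(\sqrt\eta)$ by Fact 4. With $a=1-2\eta$, the Fourier coefficients satisfy $\hat g_e(S)=a^{|S|}\hat\varphi_e(S)$. Since $ja^{2j}\le(1-a^j)/(1-a)$,
$$\sum_S|S|\,\hat g_e(S)^2\le\frac{\mathrm E[\varphi_e(\varphi_e-g_e)]}{2\eta}=O(\eta^{-1/2}).$$
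As $g_e$ does not depend on $y_e$, the Cauchy–Schwarz inequality gives
$$\mathrm E\Big(\sum_ey_eg_e\Big)^2=\sum_S\Big(\sum_{e\in S}\hat g_e(S\setminus\{e\})\Big)^2\le\sum_e\sum_S(|S|+1)\,\hat g_e(S)^2=O(w\eta^{-1/2}).$$
Averaging over $M$ and using Jensen's inequality, we obtain $T=T'+T''$ with $\mathrm E|T'|=O(\sqrt\eta)$ and $\mathrm E(T'')^2=O(1/(w\sqrt\eta))$. Therefore
$$\mathrm P(T\ge t)=O\Big(\frac{\sqrt\eta}t+\frac1{w\sqrt\eta\,t^2}\Big).$$
Choose $\eta=1/(wt)$. ∎

**Lemma 7.** *Let $c>0$ be fixed and $\tau>0$. If $|a_k-a_l|\ge\tau$ for at least $cn^2$ pairs, then $\sum_ka_ks_k$ lies in any given interval of length $4\tau$ with probability $O(n^{-1/2})$.*

*Proof.* Among these pairs, at least $cn/2$ disjoint ones can be chosen greedily. By Chebyshev's inequality, $\Omega(n)$ of them are differently labeled, except with probability $O(1/n)$. Given everything else, their orientations are independent fair signs. A random signed sum of $N$ numbers of absolute value at least $\tau$ lies in an interval of length $4\tau$ with probability $O(N^{-1/2})$ (Erdős, 1945). ∎

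**Proposition 3.** *Every linear smoother satisfies $\mathrm P(U\le W)=O((W+n)n^{-5/2})$ for $W\le D/100$.*

*Proof.* Let $a^e$ be the coefficient vector of $\ell_e$. Let $\tau_e$ be the $\lceil D/100\rceil$th largest of the numbers $|a^e_k-a^e_l|$, $k<l$. Call $e$ **critical** at a labeling $z$ if $\tau_e>0$ and $|\ell_e(z)|\le2\tau_e$. Let $\Omega$ be the set of labelings at which $T\ge1/2$ or at least $D/8$ pairs are critical. Proposition 2, Lemma 7 and Markov's inequality give $\mathrm P(\Omega)=O(n^{-1/2})$.

Let $\mathcal C=\{U\le W\}$ and $s\in\mathcal C$. We claim that at least half of the neighbors of $s$ lie in $\Omega$. Let $z$ be a random neighbor, obtained by transposing $k$ and $l$. Call a differently labeled pair $e$ of $s$ exceptional if it meets $\{k,l\}$, has nonzero error at $s$, or has $|a_k^e-a_l^e|>\tau_e$. The expected number of exceptional pairs is at most $n+2W+D/100\le D/16$. So for at least half of the neighbors, at most $D/8$ pairs are exceptional.

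Every other differently labeled pair has $|\ell_e(z)-\ell_e(s)|\le2\tau_e$. At $z$ it is therefore either still ranked correctly or critical. If fewer than $D/8$ pairs are critical, then at least $3D/4$ are ranked correctly, and $T(z)\ge1/2$. This proves the claim.

The Cauchy–Schwarz inequality for the matrix $B$ of Lemma 1 now yields
$$\Big(\frac{D|\mathcal C|}2\Big)^2\le(1_{\mathcal C}^\top B1_\Omega)^2\le(2W+w)|\mathcal C|\cdot(D+w)|\Omega|.$$
Hence $|\mathcal C|=O((W+n)n^{-2}|\Omega|)$. ∎

Since $U\le W$ is equivalent to $T\ge2\varepsilon$, Propositions 2 and 3 give the upper bound in Theorem 3.

### 4.2 Constructions for Ridge Regression

**Lemma 8.** *Let $v_1,\dots,v_n\in\mathbb R^r$ and $t=\sum_ks_kv_k$. There are inputs on which ridge regression behaves as follows for every pair with $s_i=1$, $s_j=-1$ and $d=v_i-v_j$. It ranks the pair correctly if $\|d\|^2>\langle d,t\rangle$, and it ties if $d=0$.*

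*Proof.* Let $V$ have rows $v_k$, and take the Gram matrix $K=I-\eta VV^\top$ with small $\eta>0$. For the training set $R$, the prediction is $f(i)=K_{iR}(K_{RR}+\lambda I)^{-1}s_R$. Thus
$$f(i)-f(j)=-\frac\eta{1+\lambda}\langle d,t-d\rangle+O(\eta^2),$$
and the difference vanishes if $d=0$. There are only finitely many pairs and labelings. ∎

*Proof of the lower bound in Theorem 3.* We use two constructions.

*Few errors.* Put $b=\lfloor W/n\rfloor$ and $v_k=k$ for $k<n$. Condition on $s_n=1$, which has probability at least $\rho$. The integer $t'=\sum_{k<n}ks_k$ has variance $O(n^3)$. By Lemma 7, it lies in $[-n,0]$ with probability $o(1)$. So with probability at least $1/2$, it lies outside $[-n,0]$ and inside a fixed interval of length $O(n^{3/2})$.

Cut this interval into blocks of $b+1$ integers. By the pigeonhole principle, there is an integer $t_0\notin[-n,0]$ with
$$\mathrm P(|t'-t_0|\le b)=\Omega((b+1)n^{-3/2}).$$
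Set $v_n=-t_0$, so that the $v_k$ are distinct integers and $t=t'-t_0$. When $|t|\le b$, all pairs with $|d|>b$ are ranked correctly, and at most $nb\le W$ pairs remain. Hence $p_{\rm ridge}(W)=\Omega((W+n)n^{-5/2})$. This suffices when $\varepsilon$ is bounded away from zero.

*Many errors.* Let $n^{-1/3}\le\varepsilon\le\varepsilon_0$ and $b=\lceil\Lambda\varepsilon n\rceil$. Here $\Lambda$ is a large constant, and $\varepsilon_0$ is then chosen so small that $r=\lfloor n/(4b)\rfloor\ge1$. Form $2r$ cells of $b$ points, with vectors $v=\pm e_1,\dots,\pm e_r$, where the $e_a$ are the unit vectors. The remaining points, at least $n/2$ of them, form a cell with $v=0$.

For a cell $P$, let $n_P^\pm$ be its label counts, and put $\delta_P=n_P^+-|P|w/n$ and $\Sigma=\sum_P|\delta_P|$. Pairs within a cell tie. For distinct cells $P$ and $P'$, Lemma 8 shows that at least one of the two label orders is always ranked correctly. Their contribution to $DT$ is therefore at least
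$$-|n_P^+n_{P'}^--n_P^-n_{P'}^+|=-\big|\delta_P|P'|-\delta_{P'}|P|\big|.$$
These lower bounds add up to at least $-n\Sigma$.

Let $E_a$ be the event that the cells $e_a$ and $-e_a$ have equally many positive labels, and that this number is within $\sqrt b$ of $bw/n$. On $E_a$ we have $t_a=0$, so all pairs between the cell $e_a$ and the zero cell are ranked correctly. Thus
$$DT\ge\rho bn/4-n\Sigma\qquad\text{on }E_a.$$

Stirling's formula for the hypergeometric probabilities gives $\mathrm P(E_a)\asymp b^{-1/2}$, since each of the $\Theta(\sqrt b)$ allowed pairs of counts has probability $\Theta(1/b)$. In the same way, $\mathrm P(E_a\cap E_{a'})=O(1/b)$ for $a\ne a'$. The conditional means and variances of the counts give
$$\mathrm E[\Sigma\mid E_a]=O(r\sqrt b+\sqrt n)=O(n/\sqrt b).$$
So on at least half of $E_a$, in the sense of probability, $\Sigma=O(n/\sqrt b)$. None of these constants depends on $\Lambda$.

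Now $n/b^{3/2}\le\Lambda^{-3/2}$. For large $\Lambda$, it follows that $DT\ge\rho bn/8\ge2\varepsilon D$ on these halves. By Bonferroni's inequality, their union has probability
$$\Omega(r/\sqrt b)-O(r^2/b)=\Omega(r/\sqrt b)=\Omega(n^{-1/2}\varepsilon^{-3/2}).$$
For $\varepsilon<n^{-1/3}$, the construction for $\varepsilon=n^{-1/3}$ already gives a constant probability. ∎

## 5 Discussion and Conclusions

Whether knowledge of the method leads to a better LPOCV test depends sharply on the method. For linear smoothers, critical AUC values that are valid for all inputs tend to $1/2$. For the SVM and logistic regression they tend to $1-\alpha/2$, the value dictated by light constant weight codes. Replacing the squared loss by the logistic loss, with the same linear model and the same penalty, moves a learner from the first case to the second.

The inputs in Section 3 are constructed for the purpose. They have dimension $n$, they are extremely ill-conditioned, and the argument needs very large $n$. The theorems do not suggest that typical data behave in this way. They show that a useful guarantee for large margin methods must use information about the inputs, as stability bounds and permutation tests on the given data do.

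Two questions remain open. Corollary 1 has an additive error, so it does not give the order of the SVM capacity when $W=o(n^2)$, and in particular when $W=0$. We also do not know how large the dimension and the input norms must be before the behavior of Theorem 1 can occur.
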